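# When is the two-class mixture model equivalent to white noise?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ is drawn from the density $\theta+(1-\theta)f$ on $[0,1]^d$, where $\theta$ may tend to one. We compare it with observing $f$ in Gaussian white noise of level $1/((1-\theta)\sqrt n)$. The density $f$ ranges over a ball of $B^s_{p,q}$ with $s>d(1/p-1/2)_+$, and it need not be bounded or bounded away from zero. When $n(1-\theta)^2$ exceeds a constant, we find the exact order of the Le Cam distance between the two experiments, except in three boundary cases of the indices. Outside two of these cases, we give a necessary and sufficient condition on $\theta$ for asymptotic equivalence. The condition has three regimes, one of which contains a logarithmic factor caused by unbounded densities. The proofs use a conditional Gaussian coupling for piecewise polynomial wavelets.

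**Keywords:** two-class mixture; density function; Le Cam distance; wavelets; Besov space

**Mathematics Subject Classification:** 62B15, 62G07, 62G20

## 1. Introduction and main results

Suppose that $X_1,\dots,X_n$ are independent points of $Q=[0,1]^d$ with density
$$g(x)=\theta+(1-\theta)f(x),\qquad 0\le\theta<1.\tag{1.1}$$
Each point comes from the uniform background with probability $\theta$, and from the unknown density $f$ otherwise. In multiple testing the points are p-values, and $f$ is their density under the alternative.

Kernel estimators of $f$ were studied by Robin et al. [1], Nguyen and Matias [2] and Chagny et al. [3]. Kou and Chen [4] constructed wavelet estimators and recovered, up to logarithms, the Besov rates known for direct sampling [5]. Their proofs take $g$ bounded and $\theta\le c_0<1$. Both restrictions matter in multiple testing, where alternatives are often rare and their density often has a pole at zero. The agreement of rates also raises a more basic question: is (1.1) a classical problem for every statistical purpose? We study this question for the model in which wavelet methods are usually analysed,
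$$dY(x)=f(x)\,dx+m^{-1/2}dW(x),\qquad m=n(1-\theta)^2.\tag{1.2}$$
This noise level is the natural one, since the empirical coefficients of [4] have variance close to $1/m$ when $g$ is close to one.

The question belongs to Le Cam's comparison of experiments [6]. For $d=1$, Nussbaum [7] proved that sampling from a density $g$, bounded away from zero and of Hölder smoothness $s>1/2$, is equivalent to white noise with drift $2\sqrt g$. His local theorem, centred at the uniform density, is the closest earlier result that we know. It gives the equivalence of (1.1) and (1.2) for such Hölder classes when $1-\theta=o(n^{-1/4}/\ln n)$.

Brown and Zhang [8] showed that the global equivalence fails at $s=1/2$. Brown et al. [9] bounded the distance to the square-root model in terms of Haar coefficients. Ray and Schmidt-Hieber [10] found its exact order for $d=1$ and $1/2<s\le1$, and noted that higher smoothness and higher dimensions require a different coupling. They also showed that equivalence fails for direct sampling from small densities [11]. Multivariate regression was treated by Reiß [12]. Below we allow any dimension, arbitrarily low smoothness, and unbounded or vanishing $f$.

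We use piecewise polynomial wavelets [13]. Fix an integer $k\ge s>0$. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ in $Q$, and put $M_j=2^{jd}$. For $j\ge1$, let $V_j$ consist of the functions that are polynomials of degree at most $k$ on each cube of $\mathcal D_j$. Put $V_0=\{0\}$, and let $P_j$ be the orthogonal projection onto $V_j$.

The space $V_{j+1}\ominus V_j$ has an orthonormal basis $(\psi_\iota)_{\iota\in\Lambda_j}$ in which each function is supported on one cube of $\mathcal D_j$. Each cube carries a bounded number of them. For $1\le p,q\le\infty$, put
$$\sigma=\frac sd,\qquad r=\min\{p,2\},\qquad \mu=\frac1p-\sigma,\qquad \nu=\frac1r-\sigma,\qquad \kappa=\frac1{4\sigma+4}.$$
The following facts are standard (see [14]).

**Lemma 1.1.** *Let $s>0$ and $1\le p,q,a\le\infty$.*

*(1) $\|\sum_{\iota\in\Lambda_j}c_\iota\psi_\iota\|_a\sim M_j^{1/2-1/a}\|c\|_a$.*

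*(2) $\|(\langle u,\psi_\iota\rangle)_{\iota\in\Lambda_j}\|_p\lesssim M_j^{\mu-1/2}\|u\|_{B^s_{p,q}}$.*

*(3) Fix $\phi\in C_c^\infty((0,1)^d)$, and let $\phi_I$ be its copy on the cube $I$, with unchanged height. Then $\|\sum_{I\in\mathcal D_j}c_I\phi_I\|_{B^s_{p,q}}\lesssim M_j^{-\mu}\|c\|_p$.*

Here and below, $x\lesssim y$ means $x\le Cy$ with a constant that does not depend on $n$, $\theta$, $j$ or $f$. We write $x\sim y$ if also $y\lesssim x$.

For $L>0$, let
$$\mathcal F=\Big\{f\ge0:\ \int_Qf=1,\ \|f-1\|_{B^s_{p,q}}\le L\Big\}.$$
Let $\mathcal M$ and $\mathcal W$ be the experiments (1.1) and (1.2), indexed by $f\in\mathcal F$. We assume $\mu<1/2$. For $\mu>1/2$, the class $\mathcal F$ contains densities outside $L^2$.

The deficiency $\delta(\mathcal M,\mathcal W)$ is the infimum, over Markov kernels applied to the sample, of the largest total variation distance between the law of the output and that of $Y$. The Le Cam distance is
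$$\Delta=\max\{\delta(\mathcal M,\mathcal W),\delta(\mathcal W,\mathcal M)\}.$$
For any loss with values in $[0,1]$, a risk function available in one experiment is available in the other up to $\Delta$.

Put $\varepsilon=1-\theta$, $N=m^{1/(2\sigma+1)}$ and $N_*=(m/\ln m)^{1/(1-2\mu)}$. Define $\rho=\rho_1+\rho_2+\rho_3$, where
$$\rho_1=\varepsilon\sqrt N,\qquad \rho_2=\varepsilon n^{\nu},\qquad \rho_3=\ln m\,\sqrt{N_*/n}=\varepsilon\sqrt{\ln m}\,N_*^{\mu}.$$
Two boundary cases are removed by the condition
$$p>2\quad\text{or}\quad\mu\notin\{\kappa,1/4\}.\tag{1.3}$$

**Theorem 1.1.** *Let $1\le p,q\le\infty$, $s>0$, $\mu<1/2$ and $L>0$. There is $m_0$ such that the following hold for all $n$ and $\theta\in[0,1)$ with $m\ge m_0$.*

*(1) Assume (1.3). Then $\Delta\lesssim\rho$ if $\nu\ne0$, and $\Delta\lesssim\rho+\varepsilon(\ln n)^3$ if $\nu=0$.*

*(2) In all cases, $\delta(\mathcal M,\mathcal W)\gtrsim\min\{1,\rho\}$.*

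*In particular, if (1.3) holds and $\nu\neq0$, then*
$$\Delta\sim\min\{1,\rho_1+\rho_2+\rho_3\}.$$

**Remark 1.1.** Each term has its own cause. The term $\rho_1$ arises because the noise in (1.1) has variance $g$ rather than one. The term $\rho_2$ comes from the discreteness of the sample on cubes of volume $1/n$. The term $\rho_3$ comes from the skewness of counts, which makes a tall, narrow peak harder to locate than in Gaussian noise.

**Theorem 1.2.** *Let $1\le p,q\le\infty$, $s>0$, $\mu<1/2$ and $L>0$. Let $\theta_n\in[0,1)$ be any sequence, and put*
$$w_n=\max\big\{n^{\kappa},\ n^{\nu},\ n^{\mu}(\ln n)^{1/2-2\mu}\big\}.$$
*Under (1.3),*
$$\Delta\to0\quad\Longleftrightarrow\quad(1-\theta_n)\,w_n\to0.$$
*If (1.3) fails, this condition is still necessary, and it suffices that $(1-\theta_n)w_nn^\eta\to0$ for some $\eta>0$.*

**Remark 1.2.** All three exponents are below $1/2$. Hence every such ball has a range of $\theta$ in which equivalence holds while $m$ grows like a power of $n$. In that range, white noise results on estimators, tests and confidence sets over $\mathcal F$ transfer to (1.1) for bounded losses, with their constants. For fixed $\theta$, the models (1.1) and (1.2) are never equivalent.

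**Remark 1.3.** The proportion need not be known. Model (1.2) is an affine transformation of
$$dY=g\,dx+n^{-1/2}dW.\tag{1.4}$$
If $\theta'\ge\theta$, the pair $(\theta',f)$ gives the same $g$ as $(\theta,\tilde f)$, where $\tilde f=1+\frac{1-\theta'}{1-\theta}(f-1)\in\mathcal F$. So both theorems also compare (1.1) with (1.4) when the parameter is $(\theta',f)\in[\theta,1]\times\mathcal F$. It also follows that $\Delta$ is nonincreasing in $\theta$.

## 2. Numerical examples

The following values are computed from Theorem 1.2. No simulation is involved.

**Example 1.** For Hölder balls ($p=q=\infty$), equivalence holds exactly when
$$1-\theta=o\big(n^{-\max\{d/(4s+4d),\,1/2-s/d\}}\big).$$
The regime changes at $s/d=(\sqrt5-1)/4$.

**Example 2.** Densities of bounded variation on $[0,1]$ lie in $B^1_{1,\infty}$. Although they can jump, the threshold for this space is $n^{-1/8}$, as it is for $B^1_{\infty,\infty}$.

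**Example 3.** For $1/2<b<1$, the unbounded p-value density $bx^{b-1}$ lies in $B^{b-1/2}_{2,\infty}$. The last two rows of Table 1 are the balls with $b=4/5$ and $b=2/3$.

**Table 1.** Exact ranges of equivalence.

| $d$ | $s$ | $p$ | $w_n$ | Range of $m$ | Deciding term |
|---|---|---|---|---|---|
| 1 | 1 | $\infty$ | $n^{1/8}$ | $o(n^{3/4})$ | $\rho_1$ |
| 1 | 1/4 | $\infty$ | $n^{1/4}$ | $o(n^{1/2})$ | $\rho_2$ |
| 10 | 4 | $\infty$ | $n^{5/28}$ | $o(n^{9/14})$ | $\rho_1$ |
| 1 | 1 | 1 | $n^{1/8}$ | $o(n^{3/4})$ | $\rho_1$ |
| 1 | 3/10 | 2 | $n^{1/5}(\ln n)^{1/10}$ | $o(n^{3/5}(\ln n)^{-1/5})$ | $\rho_3$ |
| 1 | 1/6 | 2 | $n^{1/3}$ | $o(n^{1/3})$ | $\rho_2$ |

## 3. Relevant results and proofs

We write $\mathcal W$ in the form (1.4). The standard normal distribution function is $\Phi$, and $\gamma$ is the standard normal density in any dimension.

Two families of laws are *linked with error $\eta$* if there are kernels in both directions, free of the parameter, whose total variation errors are at most $\eta$. The bound $\eta$ may depend on the parameter. Errors add when kernels are composed.

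Total variation is bounded by the Hellinger distance $H$, and $H^2$ is subadditive over products. For Poisson processes with intensities $u$ and $u'$, we have $H\le\|\sqrt u-\sqrt{u'}\|_2$, and the total variation distance is at most $\|u-u'\|_1$. We also need the Poisson forms of two classical inequalities.

**Bernstein and Berry–Esseen inequalities.** *Let $\Pi$ be a Poisson process with finite intensity measure $\omega$, and let $u$ be bounded. Put $\Xi=\int u\,d(\Pi-\omega)$ and $V=\int u^2d\omega>0$. Then, for $x>0$,*
$$\mathbf P(|\Xi|>x)\le2\exp\Big(-\frac{x^2}{2V+\|u\|_\infty x}\Big),\qquad \sup_y\big|\mathbf P(\Xi\le y\sqrt V)-\Phi(y)\big|\le\frac{\|u\|_\infty}{\sqrt V}.$$

Let $e=(e',e'')$ be an orthonormal basis of $V_1$, where $e'$ either is empty or spans the polynomials of degree at most $k$ on $Q$. Let $\Pi$ be a Poisson process on $Q$ with constant intensity $\lambda\ge1$. Define
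$$U=(S,D)=\lambda^{-1/2}\int(e',e'')\,d(\Pi-\lambda\,dx).$$
For complex $z$ we have $\mathrm E\exp(z\cdot U)=\exp\Psi(z)$, where
$$\Psi(z)=\lambda\int_Q\Big(\exp\frac{z\cdot e}{\sqrt\lambda}-1-\frac{z\cdot e}{\sqrt\lambda}\Big).$$
For $|z|\le2\sqrt\lambda$, Taylor's formula gives
$$\Psi(z)=\tfrac12z\cdot z+O(|z|^3/\sqrt\lambda),\qquad\nabla\Psi(z)=z+O(|z|^2/\sqrt\lambda).\tag{3.1}$$
The next lemma replaces the conditional quantile coupling of the dyadic schemes in [9,15].

**Lemma 3.1.** *On an extended probability space there is a standard normal vector $Z$, independent of $S$, with $\mathrm E|D-Z|^4\lesssim\lambda^{-2}$.*

*Proof.* For bounded $\lambda$, any independent $Z$ will do. So let $\lambda$ be large, and put $R=\lambda^{1/8}$.

**Step 1: a smooth component.** Let $\varphi$ be the basis of $V_1$ formed by the monomials on $Q$ and their restrictions to all but one of the cubes of $\mathcal D_1$. Put $k_0=\dim V_1$ and $k_1=k_0-2^d$. Write $\varphi''$ for the $k_1$ functions that come from nonconstant monomials.

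The vector $\mathsf Y=\int\varphi\,d\Pi$ lies in $\mathbb Y=\mathbb Z^{2^d}\times\mathbb R^{k_1}$. If $e=\mathbf A\varphi$, then $U=x(\mathsf Y)$, where $x(y)=\lambda^{-1/2}\mathbf A(y-\mathrm E\mathsf Y)$.

No nonzero combination of $\varphi''$ is piecewise constant, so the values of the partial derivatives of $\varphi''$ span $\mathbb R^{k_1}$. Hence $(x_1,\dots,x_{k_1})\mapsto\sum_i\varphi''(x_i)$ is a submersion at some point. It follows that, at intensity one, the law of $\mathsf Y$ dominates $\eta\varrho_0$ for some $\eta>0$. Here $\varrho_0$ is a point mass in the integer coordinates times a $C_c^\infty$ probability density in the others.

Splitting off $\lfloor\lambda\rfloor$ independent processes of intensity one, we obtain nonnegative measures $\varrho_1,\varrho_2$ with
$$\text{Law}(\mathsf Y)=\varrho_0*\varrho_1+\varrho_2,\qquad\varrho_2(\mathbb Y)=(1-\eta)^{\lfloor\lambda\rfloor}.$$
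On the dual group $\mathbb Y^*=[-\pi,\pi]^{2^d}\times\mathbb R^{k_1}$,
$$\int_Q(1-\cos\zeta\cdot\varphi)\gtrsim\min\{|\zeta|^2,1\}.\tag{3.2}$$
Near zero this is Taylor's formula. Elsewhere the integral is continuous and positive. It stays away from zero at infinity, because
$$\exp\Big(-\int_Q(1-\cos\zeta\cdot\varphi)\Big)\le1-\eta+\eta|\widehat{\varrho_0}(\zeta)|.$$

**Step 2: a local limit theorem.** Let $G$ be the density of $\varrho_0*\varrho_1$ on $\mathbb Y$, and put $F(z)=\int\exp(z\cdot x(y))G(y)\,dy$. Let $z=x+\mathrm it$, with $|x|\le R$ and $\zeta=\mathbf A^{\top}t/\sqrt\lambda\in\mathbb Y^*$. Then
$$|F(z)-e^{\Psi(z)}|\lesssim e^{-c\lambda},\qquad|e^{\Psi(z)}|\le e^{\Psi(x)-c\min\{|t|^2,\lambda\}},\qquad|F(z)|\lesssim e^{\Psi(x)}(1+|\zeta|)^{-2k_0-2}.$$
The first bound is the Cauchy–Schwarz inequality for $\varrho_2$. The second follows from (3.2), and the third from the smoothness of $\varrho_0$.

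For $x=x(y)$, Fourier inversion gives
$$\frac{\lambda^{k_0/2}}{|\det\mathbf A|}G(y)e^{|x|^2}=(2\pi)^{-k_0}\int_{\{t:\,\zeta\in\mathbb Y^*\}}F(x+\mathrm it)e^{-\mathrm it\cdot x}dt.$$
For $|t|>R$, the first two bounds give $|F|\lesssim e^{\Psi(x)-cR^2}$. Taking the geometric mean with the third bound shows that this region contributes $O(e^{|x|^2/2}/\sqrt\lambda)$. For $|t|\le R$, (3.1) shows that the integrand is
$$e^{(|x|^2-|t|^2)/2}\big[1+O((|x|^3+|t|^3)/\sqrt\lambda)\big]+O(e^{-c\lambda}).$$
Consequently,
$$\frac{\lambda^{k_0/2}}{|\det\mathbf A|}G(y)=\gamma(x)\big[1+O((1+|x|^3)/\sqrt\lambda)\big],\qquad|x|\le R.\tag{3.3}$$

**Step 3: removing the lattice.** Add independent uniform variables on $[0,1)$ to the integer coordinates of $\mathsf Y$, and apply $x(\cdot)$. Call the result $\tilde U=(\tilde S,\tilde D)$. Then $|\tilde U-U|\lesssim\lambda^{-1/2}$.

Moreover, $S$ is a function of $\tilde S$. Indeed, if $e'$ is not empty, then $\tilde S$ determines the perturbed moments on $Q$, and taking an integer part recovers the count.

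By (3.1) and Chernoff's bound, $\mathbf P(|\tilde U|>R/2)\lesssim e^{-cR^2}$. Take the density of the component of $\tilde U$ coming from $G$, replace it by $\gamma$ outside the ball of radius $R/2$, and normalize. By (3.3), this gives a probability density $\gamma(1+u)$ with
$$|u(x)|\le\min\{1/2,\ C(1+|x|^3)/\sqrt\lambda\}.$$
We can construct $U^*=(S^*,D^*)$ with this density so that $\mathbf P(U^*\ne\tilde U)\lesssim e^{-cR^2}$.

**Step 4: transport.** If $w\gamma$ is a probability density with $1/3\le w\le3$, its Wasserstein distance to $\gamma$ satisfies
$$W_4(w\gamma,\gamma)\lesssim\|w-1\|_{L^4(\gamma)}.\tag{3.4}$$
To see this, follow [16] and let $w_t$ be the Ornstein–Uhlenbeck evolution of $w$. The measures $w_t\gamma$ solve the continuity equation with velocity $-\nabla w_t/w_t$. By [17, Theorem 8.3.1], $W_4$ is at most the time integral of the $L^4(w_t\gamma)$ norm of this velocity. Mehler's formula gives
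$$\|\nabla w_t\|_{L^4(\gamma)}\le(e^{2t}-1)^{-1/2}\|w-1\|_{L^4(\gamma)},$$
and (3.4) follows.

Given $S^*$, the vector $D^*$ has a density of this form, with $\|w-1\|_{L^4(\gamma)}\lesssim(1+|S^*|^3)/\sqrt\lambda$. So there is a standard normal $Z^*$, independent of $S^*$, with $\mathrm E|D^*-Z^*|^4\lesssim\lambda^{-2}$.

The law of $(\tilde S,Z^*)$ is within $O(e^{-cR^2})$ of $\text{Law}(\tilde S)\otimes\gamma$. A maximal coupling given $\tilde S$ therefore yields a standard normal $Z$, independent of $\tilde S$ and hence of $S$, with $\mathbf P(Z\ne Z^*)\lesssim e^{-cR^2}$. All these vectors have bounded eighth moments, so the two exceptional events contribute $O(\lambda^{-2})$ to $\mathrm E|D-Z|^4$. ∎

**Lemma 3.2.** *For $\xi=(\alpha,\beta)$ with $|\xi|\le\sqrt\lambda$, let $\mathbf P_\xi$ be the Poisson law with intensity $\lambda\exp(\xi\cdot e/\sqrt\lambda)$. For each $T\ge1$ there are kernels in both directions between $\mathbf P_{(\alpha,\beta)}$ and $\mathbf P_{(\alpha,0)}\otimes\mathcal N(\beta,\mathrm{Id})$, free of $\xi$, whose errors satisfy*
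$$H^2\lesssim T\lambda^{-1}|\beta|^2\exp(|\xi|^2/T).$$

*Proof.* On the space of Lemma 3.1, define
$$L_1=\exp(\xi\cdot U-\Psi(\xi)),\qquad L_2=\exp(\alpha\cdot S-\Psi(\alpha,0)+\beta\cdot Z-|\beta|^2/2).$$
Both are probability densities, the second because $Z$ is independent of $S$.

The process $\Pi$ is sufficient for the first family, and $(S,Z)$ is sufficient for the second. Also $S$ is sufficient for $(\mathbf P_{(\alpha,0)})$. So the two families are exactly equivalent to those in the statement, and it is enough to compare $L_1$ with $L_2$.

By (3.1),
$$\ln(L_1/L_2)=\beta\cdot(D-Z)+O(|\beta||\xi|^2/\sqrt\lambda),\qquad \mathrm EL_i^2\le e^{C|\xi|^2}.$$
Since $(\sqrt{L_1}-\sqrt{L_2})^2\le(L_1+L_2)\ln^2(L_1/L_2)$, the Cauchy–Schwarz inequality and Lemma 3.1 give
$$H^2\lesssim\lambda^{-1}|\beta|^2e^{C'|\xi|^2}.$$

Now let $K=\min\{\lceil C'T\rceil,\lfloor\lambda\rfloor\}$. Each of the two families is equivalent to $K$ independent copies of itself with $(\lambda/K,\xi/\sqrt K)$ in place of $(\lambda,\xi)$. Applying the last bound to each copy gives $H^2\lesssim K\lambda^{-1}|\beta|^2e^{C'|\xi|^2/K}$. Finally, $K\lesssim T$ and $C'|\xi|^2/K\le|\xi|^2/T+2C'$. ∎

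From now on, put $\lambda_j=n/M_j$.

**Lemma 3.3.** *Let $\lambda_j\ge1$ and $T_j\ge1$ for $j<J$. For $v\in V_J$ with $\max_j\|P_jv\|_\infty\le1$, put $\beta_\iota=\sqrt n\langle v,\psi_\iota\rangle$. For $I\in\mathcal D_j$, let $\beta_I$ collect the coefficients of level $j$ on $I$, and put $|\xi_I|=\sqrt n\|P_{j+1}v\|_{L^2(I)}$. Then the Poisson process with intensity $ne^v$ and the observation $v\,dx+n^{-1/2}dW$ are linked with error $C\Gamma(v)$, where*
$$\Gamma(v)=\sum_{j<J}\Big(\frac{T_j}{\lambda_j}\sum_{I\in\mathcal D_j}|\beta_I|^2\exp(|\xi_I|^2/T_j)\Big)^{1/2}.$$

*Proof.* Let $\mathcal E_j$ consist of a Poisson process with intensity $n\exp(P_jv)$ and independent $\mathcal N(\beta_\iota,1)$ variables at levels $j,\dots,J-1$. Then $\mathcal E_J$ is the Poisson experiment, and $\mathcal E_0$ is equivalent to the Gaussian one.

Rescale each $I\in\mathcal D_j$ to $Q$ and apply Lemma 3.2 with $\lambda=\lambda_j$, taking $e'$ empty if $j=0$. The cubes are independent. So $\mathcal E_{j+1}$ and $\mathcal E_j$ are linked with error at most a constant times the $j$th term of $\Gamma(v)$. ∎

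Let $\mathcal P$ be the experiment of observing a Poisson process with intensity $ng$. The next proof uses the shuffling device of [18].

**Lemma 3.4.** *Fix a density $g_0$. Over densities $g\ge1/2$, the experiments $\mathcal M$ and $\mathcal P$ are linked with error $2\|g-g_0\|_2$.*

*Proof.* To pass from $n_1$ to $n_2$ observations, discard the surplus if $n_2\le n_1$. Otherwise insert $l=n_2-n_1$ draws from $g_0$ at a uniformly random set $A$ of positions.

Put $\chi^2=\int(g-g_0)^2/g$, and let $A'$ be an independent copy of $A$. The likelihood ratio of the output with respect to $g^{\otimes n_2}$ has second moment
$$\mathrm E(1+\chi^2)^{|A\cap A'|}\le\sum_i\binom li(\chi^2l/n_2)^i\le\exp(\chi^2l^2/n_2).$$
So the total variation error is at most $\chi l/\sqrt{n_2}$. Apply this in both directions to $n$ and a Poisson variable $n'$ of mean $n$, and use $\mathrm E|n'-n|\le\sqrt n$. ∎

**Proof of Theorem 1.1(1).**

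**Step 1: reductions.** If $\mu\le0$, then $\rho_3\lesssim\rho_1$. If $p>2$, $\mu>0$ and $\rho_2\le1$, then $N_*\le n$, so $\rho_3\le\varepsilon n^\mu\sqrt{\ln n}\lesssim\rho_2$. Thus the order of $\min\{1,\rho\}$ is the same for all $p>2$. Put
$$z_0=\frac12-\frac1{p(2\sigma+1)}=\frac{1/2-\mu}{2\sigma+1}.$$
When $p>2$, we embed the ball into one with a smaller index, still above 2. We may therefore assume in all cases that:

- $p<\infty$ and $z_0<1/p$;
- $\mu\notin\{\kappa,1/4\}$;
- $\mu>0$ whenever $\nu>0$.

If $\nu=0$, include the term $\varepsilon(\ln n)^3$ in $\rho$. Since $\Delta\le1$, we may assume that $\rho$ is below a small constant, which is chosen last. Lemma 3.4 with $g_0=1$ then replaces $\mathcal M$ by $\mathcal P$ at a cost $O(\varepsilon)$.

Put $b_\iota=\sqrt n\langle g-1,\psi_\iota\rangle$, and let $b_j$ be the vector of coefficients at level $j$. By Lemma 1.1 and Hölder's inequality,
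$$\|b_j\|_p\le B_j:=C\sqrt m\,M_j^{\mu-1/2},\qquad\|b_j\|_r\lesssim R_j:=\sqrt m\,M_j^{\nu-1/2}.$$
Let $J$ be the largest integer with $M_J\le n$, and put $h=P_J(g-1)$. Then
$$\sqrt n\|g-1-h\|_2\lesssim R_J\lesssim\rho_2,\qquad\sum_{j<J}\frac{B_j}{\sqrt{\lambda_j}}\lesssim\varepsilon\sum_{j<J}M_j^\mu\lesssim\rho.\tag{3.5}$$
The second bound gives $\|h\|_\infty\le1/4$. By the first, we may replace $g$ by $1+h$ in both $\mathcal P$ and $\mathcal W$.

Each of these experiments is equivalent to two independent halves, denoted by $\mathcal P'$ and $\mathcal W'$, in which $n/2$ replaces $n$. This affects only constants, so we continue to write $n$. As in [7], one half will provide a pilot estimate for transforming the other.

**Step 2: a local link.** Fix $\hat h\in V_J$ with $\sqrt n|\langle\hat h,\psi_\iota\rangle|\le B_j$ for $\iota\in\Lambda_j$, and put $v=h-\hat h$. By (3.5), $\|\hat h\|_\infty\le1/4$ and $\|P_jv\|_\infty\le1/2$ for every $j$.

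Start from intensity $n(1+h)$. Where $\hat h\ge0$, keep each point with probability $1/(1+\hat h)$. Where $\hat h<0$, add independent points with intensity $n|\hat h|$. The new intensity is within $n|v\hat h|$ of $n(1+v)$.

Conversely, start from $n(1+v)$. Add intensity $n\hat h$ where $\hat h\ge0$, and keep points with probability $1+\hat h$ elsewhere. The new intensity is within $n|v\hat h|$ of $n(1+h)$.

We have $|e^v-1-v|\le v^2$ and $|v\hat h|\le|vh|+v^2$. In $\mathcal W'$, the known drift $1+\hat h$ can simply be subtracted. Hence Lemma 3.3 links $\mathcal P'$ and $\mathcal W'$ with error at most a constant times
$$\mathcal R=\Gamma(v)+\sqrt n\|v\|_4^2+\sqrt n\|vh\|_2.\tag{3.6}$$

It suffices to construct, in each of $\mathcal P'$ and $\mathcal W'$, an estimator $\hat h$ with $\mathrm E\mathcal R\lesssim\rho$. Computing it from the first factor links $\mathcal P'\otimes\mathcal P'$ with $\mathcal P'\otimes\mathcal W'$. Computing it from the second factor links $\mathcal P'\otimes\mathcal W'$ with $\mathcal W'\otimes\mathcal W'$.

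**Step 3: the pilot.** In either experiment, the empirical coefficient of $h$ is $b_\iota+\eta_\iota$. By Bernstein's inequality or the Gaussian tail bound,
$$\mathbf P(|\eta_\iota|>x)\le2e^{-cx^2}\qquad(0\le x\le\sqrt{\lambda_j}).$$
We use level-dependent thresholds as in [19]. Put
$$\ell_j=1+(\ln(M_j/N))_+,\qquad t_j=C_0\sqrt{\ell_j},\qquad \tau_j=\min\{B_j,\sqrt{\ell_j}\}.$$
For $j<J$ with $M_j<N_*$, soft threshold the empirical coefficients at $t_j$ and clip them to $[-B_j,B_j]$. Estimate all other coefficients by zero.

If $M_j<N_*$, then $\ell_j\lesssim\ln m\lesssim B_j^2$, so $t_j+2B_j\le\sqrt{\lambda_j}$ by (3.5). The residual coefficients $\beta_\iota=\sqrt n\langle v,\psi_\iota\rangle$ satisfy
$$|\beta_\iota|\le\min\{|b_\iota|,2t_j\}+\zeta_\iota,\qquad\zeta_\iota=\min\{(|\eta_\iota|-t_j)_+,2B_j\}.$$
If $M_j\ge N_*$, then $B_j^2\lesssim\ln m\lesssim\ell_j$, and we put $\zeta_\iota=0$. At every level, therefore,
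$$|\beta_\iota|\lesssim\min\{|b_\iota|,\tau_j\}+\zeta_\iota,\qquad\mathbf P(\zeta_\iota>x)\le2e^{-c(C_0^2\ell_j+x^2)}\quad(x\ge0).\tag{3.7}$$

Note that $B_j\sim M_j^{1/p}(N/M_j)^{\sigma+1/2}$, and that the same holds for $R_j$ with $r$ in place of $p$. By taking $C_0$ large, any fixed moment of $\zeta_\iota$ is made smaller than a constant times any prescribed power of $\min\{1,N/M_j\}$. So (3.7) gives, for the finitely many exponents $a\ge p$ used below,
$$\mathrm E\|\beta_j\|_a^a\lesssim\tau_j^{a-p}B_j^p\ \text{ for all }j,\qquad\mathrm E\|\beta_j\|_a^a\lesssim M_j\ \text{ if }M_j\le N.\tag{3.8}$$
In the same way, with $G_j=\tau_j^{2-r}R_j^r\lesssim R_j^2$,
$$\sum_{\iota\in\Lambda_j}(\mathrm E\beta_\iota^4)^{1/2}\lesssim G_j,\qquad\mathrm E\|\beta_j\|_4^4\lesssim(1+\tau_j^2)G_j.\tag{3.9}$$

We record one further bound. Suppose that $\mu>0$. The sequence $B_j^2/\sqrt{\lambda_j}\sim\varepsilon\sqrt m\,M_j^{2\mu-1/2}$ is geometric, and it is not constant because $\mu\ne1/4$. It has order $\rho_3$ at $M_j\sim N_*$, and order at most $\rho_2^2$ at $M_j\sim n$. Hence
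$$\sum_{N_*\le M_j\le n}\big(B_j^2/\sqrt{\lambda_j}\big)^{c}\lesssim\rho^{c},\qquad c\in\{1/2,1\}.\tag{3.10}$$

**Step 4: the first two terms of (3.6).** For $I\in\mathcal D_j$, let $I_l$ be its ancestor at level $l$. Then $|\xi_I|\lesssim\sum_{l\le j}(M_l/M_j)^{1/2}|\beta_{I_l}|$. Choose
$$T_j=C_1\Big(1+\sum_{l\le j}(M_l/M_j)^{1/2}\tau_l\Big)^2.$$
The variables $\zeta_\iota$ have bounded sub-Gaussian norms, and the weights have bounded sum. Thus $\mathrm E\exp(2|\xi_I|^2/T_j)\lesssim1$ if $C_1$ is large. We always have $T_j\lesssim\ell_j$. If $\mu>0$, we also have $T_j\lesssim1+B_j^2$.

Put $\Omega_j=T_jG_j/\lambda_j$. By the Cauchy–Schwarz inequality and (3.9), $\mathrm E\Gamma(v)\lesssim\sum_j\Omega_j^{1/2}$. Write $v_j=(P_{j+1}-P_j)v$. Lemma 1.1 and (3.9) give $n\mathrm E\|v_j\|_4^4\lesssim\Omega_j$. By Minkowski's inequality,
$$\mathrm E\Gamma(v)+\sqrt n\,\mathrm E\|v\|_4^2\lesssim\Big(\sum_{j<J}\Omega_j^{1/4}\Big)^2.\tag{3.11}$$
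In every case $\Omega_j\lesssim T_j\varepsilon^2M_j^{2\nu}$. We now show that (3.11) is $O(\rho)$.

*Case $\nu\le0$.* Since $T_j\lesssim1+j$, the right side of (3.11) is $O(\varepsilon)$ for $\nu<0$. It is $O(\varepsilon(\ln n)^{5/2})$ for $\nu=0$.

*Case $\nu>0$ and $p>2$.* Here $0<\mu<\nu$, and $\rho_2\le1$ gives $B_j^2\lesssim n^{-2(\nu-\mu)}\lambda_j$. So $T_j\lesssim1$ when $\lambda_j\le n^{2(\nu-\mu)}$, and $T_j\lesssim\ln n\lesssim\lambda_j^\nu$ otherwise. Thus $\Omega_j\lesssim\rho_2^2\lambda_j^{-\nu}$, and the sum is geometric.

*Case $\nu=\mu>0$ and $p\le2$.* For $M_j<N_*$,
$$\Omega_j\lesssim(\ln m)^{2-p/2}B_j^pM_j/n.$$
This bound increases geometrically, because $1+p(\mu-1/2)>0$. It has order $\rho_3^2$ at $M_j\sim N_*$. For $M_j\ge N_*$,
$$\Omega_j\lesssim\varepsilon^2M_j^{2\mu}+B_j^4/\lambda_j.$$
The first term increases geometrically up to $\rho_2^2$, and the second is covered by (3.10).

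**Step 5: the last term of (3.6).** Call $z$ admissible if $0<z<1/2$ and $1/2-1/p<z<1/p$. For such $z$, put $a=a(z)=(1/2-z)^{-1}$. The number $z_0$ is admissible, and $z_0-\mu$ has the sign of $\kappa-\mu$.

Write $h_l=(P_{l+1}-P_l)h$. For admissible $z$, Lemma 1.1 gives
$$\|h_l\|_{1/z}\lesssim\varepsilon M_l^{\mu-z},\qquad\sqrt n\|v_j\|_a\lesssim M_j^z\|\beta_j\|_a.\tag{3.12}$$
Direct substitution gives
$$M_j^zB_j^{p/a}\sim\sqrt N\,(M_j/N)^{p(\sigma+1/2)(z-z_0)}.\tag{3.13}$$

Suppose first that $\mu<\kappa$, and choose an admissible $z\in(\mu,z_0)$. Then $\|h\|_{1/z}\lesssim\varepsilon$. By (3.8) and (3.13),
$$\sqrt n\,\mathrm E\|v\|_a\lesssim\sum_{M_j\le N}M_j^{1/2}+\sum_{M_j>N}\sqrt{\ell_j}\,M_j^zB_j^{p/a}\lesssim\sqrt N.$$
Hölder's inequality gives $\sqrt n\,\mathrm E\|vh\|_2\lesssim\rho_1$.

Suppose next that $\mu>\kappa$, and choose admissible $z,z'$ with $z_0<z<\mu<z'$. Split $h=P_jh+(h-P_jh)$. Apply Hölder's inequality and (3.12), with $z$ for the first part and $z'$ for the second. Since $\|\beta_j\|_{a(z')}\le\|\beta_j\|_{a(z)}$, we obtain
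$$\sqrt n\|v_jh\|_2\lesssim\varepsilon M_j^\mu\|\beta_j\|_{a},\qquad a=a(z).$$
For $M_j<N_*$, the expectation is at most a constant times $\varepsilon(\ln m)^{(1-p/a)/2}M_j^\mu B_j^{p/a}$. By (3.13), this increases geometrically, and it has order $\rho_3$ at $M_j\sim N_*$. For $M_j\ge N_*$, the expectation is at most a constant times $\varepsilon M_j^\mu B_j\sim B_j^2/\sqrt{\lambda_j}$, and (3.10) applies.

Thus $\mathrm E\mathcal R\lesssim\rho$ in all cases. ∎

The next lemma follows the Hamming loss arguments of [8,10].

**Lemma 3.5.** *Let $g_\omega=g_0+t\sum_{i=1}^K\omega_i\phi_{I_i}$, $\omega\in\{0,1\}^K$, be densities. Here the $I_i$ are distinct cubes of one level, and $g_0$ equals the same constant on all of them. Let $\pi_{\mathcal P}$ and $\pi_{\mathcal W}$ be the Bayes errors for one coordinate under the uniform prior. If $1/4\le\pi_{\mathcal W}\le\pi_{\mathcal P}$, then, on this family,*
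$$\delta(\mathcal P,\mathcal W)\gtrsim\min\{1,\sqrt K(\pi_{\mathcal P}-\pi_{\mathcal W})\}.$$

*Proof.* The posterior is a product measure. So the number of errors made by any estimator of $\omega$ in $\mathcal P$ stochastically dominates $\mathrm{Bin}(K,\pi_{\mathcal P})$. In $\mathcal W$, the law $\mathrm{Bin}(K,\pi_{\mathcal W})$ is attained.

Put $x=\lfloor K\pi_{\mathcal W}\rfloor$ and $F(u)=\mathbf P(\mathrm{Bin}(K,u)>x)$. The deficiency is then at least $F(\pi_{\mathcal P})-F(\pi_{\mathcal W})$. By Stirling's formula,
$$F'(u)=K\,\mathbf P(\mathrm{Bin}(K-1,u)=x)\gtrsim\sqrt K$$
for $\pi_{\mathcal W}\le u\le\min\{1/2,\pi_{\mathcal W}+K^{-1/2}\}$. ∎

**Proof of Theorem 1.1(2).**

Fix $\phi,\phi^+\in C_c^\infty((0,1)^d)$ with unit $L^2$ norms, $\int\phi=0$ and $\phi^+\ge0$. In each part we choose one level $j$, and write $M=M_j$ and $\lambda=n/M$. Restricting to a subfamily can only decrease the deficiency.

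**The term $\rho_1$.** Choose a smooth density $f_0\ge3/4$ with $\|f_0-1\|_{B^s_{p,q}}\le L/2$ that equals a constant $1+c>1$ on $[0,1/2]^d$. The corresponding $g_0$ equals $b=1+c\varepsilon$ there.

Take $M\sim N$, and use the $K=2^{-d}M$ cubes inside $[0,1/2]^d$. Put $t=a/\sqrt\lambda$ for a small constant $a$. Since $\lambda^{-1/2}\sim\varepsilon N^{-\sigma}$, Lemma 1.1(3) shows that the family in Lemma 3.5 comes from $\mathcal F$.

We have $\pi_{\mathcal W}=\Phi(-a/2)$. In $\mathcal P$, the log likelihood ratio for one coordinate has mean $\pm\frac{a^2}{2b}(1+O(t))$ and variance $\frac{a^2}{b}(1+O(t))$ under the two hypotheses. The Berry–Esseen inequality gives
$$\pi_{\mathcal P}=\Phi\big(-a/(2\sqrt b)\big)+O(\varepsilon N^{-\sigma}).$$
Thus $\pi_{\mathcal P}-\pi_{\mathcal W}\gtrsim\varepsilon$ for $m\ge m_0$, and Lemma 3.5 gives a lower bound of order $\min\{1,\rho_1\}$. By Lemma 3.4, passing to $\mathcal M$ costs $O(\varepsilon N^{-\sigma})$, which is negligible.

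**The term $\rho_2$.** We may assume $\nu>0$, since otherwise $\rho_2\le\rho_1$. Choose the level with $2^{-d}/36<\lambda\le1/36$.

If $p>2$, use Lemma 3.5 with $g_0=1$, $K=M$ and $t=c\varepsilon M^{-\sigma}$. Then
$$\tfrac12-\pi_{\mathcal P}\le\lambda t/2,\qquad\tfrac12-\pi_{\mathcal W}=\Phi(t\sqrt\lambda/2)-\tfrac12\ge t\sqrt\lambda/6.$$
So $\pi_{\mathcal P}-\pi_{\mathcal W}\gtrsim t$, while $t\sqrt K\sim\rho_2$. The cost $O(t)$ in Lemma 3.4 is again negligible.

For the remaining cases we use single peaks,
$$g_I=1+u_I,\qquad u_I=t\Big(\phi_I^+-\int\phi_I^+\Big),\qquad I\in\mathcal D_j.\tag{3.14}$$
By Lemma 1.1(3), these come from $\mathcal F$ whenever $t\le c\varepsilon M^\mu$.

If $p\le2$, compare $g=1$ with one $g_I$, taking $t=c\min\{1,\varepsilon M^\mu\}$. Their total variation distance is at most $\lambda t$ in $\mathcal M$, and at least $t\sqrt\lambda/3$ in $\mathcal W$. Hence
$$2\delta(\mathcal M,\mathcal W)\ge t\sqrt\lambda/6\gtrsim\min\{1,\rho_2\}.$$

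**The term $\rho_3$.** We may assume $\mu>0$ and $\rho_3\ge\rho_2$. Then $n/N_*\le(\ln m)^{1/(2\mu)}$. Take the largest $M\le\min\{N_*,n/\ln^2m\}$. For a small constant $c_1$, put $a=c_1\sqrt{\ln m}$ and $t=a/\sqrt\lambda$.

Since $t\le c_1\varepsilon M^\mu$, all the peaks (3.14) come from $\mathcal F$. For $m\ge m_0$,
$$M\ge\sqrt m,\qquad t\ge(\ln m)^{-C},\qquad at\le1,\qquad at\sim\min\{1,\rho_3\}.\tag{3.15}$$
We ask for a short list of cubes that contains the peak. The argument adapts the testing converse of channel coding [20].

In $\mathcal W$, the statistics $Z_I=\sqrt{nM}\int\phi_I^+(dY-dx)$ are independent and normal, with unit variance. Their mean is $a(1+O(1/M))$ at the true cube and is nonpositive elsewhere. Put $K_0=M\Phi(-a)$, so that $K_0\ge m^{1/3}$.

List the cubes with $Z_I>a$, but return the empty list if there are more than $K_0+K_0^{3/4}+1$ of them. By Chebyshev's inequality, the list contains the true cube with probability at least $1/2-O(m^{-1/6})$. Its length is always at most $K_0(1+2m^{-1/12})$.

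Any kernel from $\mathcal M$ to $\mathcal W$ with error $\delta$ now gives a list $\mathcal A$ in $\mathcal M$. It obeys the same length bound, and its coverage is smaller by at most $\delta$. Let $L_I$ be the likelihood ratio of $g_I$ against the uniform sample, whose law is $\mathbf P_0$. Put $\chi(x)=(1-e^{-x})_+$. Then
$$\mathbf P_I(I\in\mathcal A)\le\mathrm E_I\chi(\ln L_I-a^2/2)+e^{a^2/2}\mathbf P_0(I\in\mathcal A).$$
The first term on the right does not depend on $I$. For a standard normal $Z$, we have $\mathrm E\chi(aZ)+e^{a^2/2}\Phi(-a)=1/2$. Averaging over $I$ therefore gives
$$\delta\ge\mathrm E\chi(aZ)-\mathrm E_I\chi(\ln L_I-a^2/2)-O(m^{-1/12}).\tag{3.16}$$

Under $\mathbf P_I$, the sum $\ln L_I=\sum_i\ln(1+u_I(X_i))$ has variance $a^2(1+O(t))$ and Lyapunov ratio $O(t/a)$. Its mean is
$$n\int(1+u_I)\ln(1+u_I)=\frac{a^2}2-\frac{a^2t}6\int(\phi^+)^3+O(a^2t^2+a^2/M).$$
Put $\varsigma=\frac{at}6\int(\phi^+)^3$. By the classical Berry–Esseen theorem and (3.15), the distribution function of $(\ln L_I-a^2/2)/a$ is within $O(t)$ of that of $Z-\varsigma$. Since $\chi$ increases from 0 to 1, (3.16) yields
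$$\delta\ge\int_0^\infty\big[\Phi(x/a+\varsigma)-\Phi(x/a)\big]e^{-x}dx-O(t+m^{-1/12})\ge c\,at-O(t+m^{-1/12}).$$
As $m\to\infty$ we have $a\to\infty$, so by (3.15) the remainder is negligible for $m\ge m_0$. Thus $\delta\gtrsim\min\{1,\rho_3\}$. ∎

**Proof of Theorem 1.2.**

Direct calculation gives
$$\rho_1=(\varepsilon n^\kappa)^{\frac{2\sigma+2}{2\sigma+1}},\qquad\rho_2=\varepsilon n^\nu,\qquad\rho_3=\big(\varepsilon n^\mu(\ln m)^{1/2-2\mu}\big)^{\frac1{1-2\mu}}.$$
Also $w_n\lesssim n^{1/2-c}$ for some $c>0$.

Suppose that (1.3) holds and $\varepsilon w_n\to0$. By Remark 1.3 we may replace $\varepsilon$ by $\max\{\varepsilon,\sqrt{m_0/n}\}$, so we assume $m\ge m_0$. Then $\rho_1$, $\rho_2$ and $\varepsilon(\ln n)^3$ tend to zero. So does $\rho_3$: use $m\le n$ if $\mu\le1/4$, and $\mu\le\nu$ otherwise. Theorem 1.1(1) gives $\Delta\to0$.

Conversely, suppose that $\varepsilon w_n$ stays away from zero along a subsequence. Along it, $m$ grows like a power of $n$, so $\ln m\sim\ln n$ and $\rho$ stays away from zero. By Theorem 1.1(2), so does $\Delta$. This direction does not use (1.3).

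Finally, if (1.3) fails, embed $\mathcal F$ into a ball of slightly lower smoothness that satisfies (1.3). The sequence $w_n$ for this ball is at most a constant times $n^\eta w_n$, and the first part applies. ∎

## 4. Conclusions

For Besov balls with $s>d(1/p-1/2)_+$, we have determined the polynomial threshold on $1-\theta$ below which the two-class mixture is equivalent to white noise with effective sample size $n(1-\theta)^2$. Under (1.3), the condition is necessary and sufficient, including its logarithmic factor. If also $s\ne d/\min\{p,2\}$ and the effective sample size exceeds a constant, the Le Cam distance is known up to constants.

Two questions remain. The sharp threshold is not settled when $p\le2$ and $\mu\in\{\kappa,1/4\}$. Also, our kernels depend on the Besov ball and on an upper bound for $1-\theta$, and we do not know whether a single kernel attains the optimal order for all balls.
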